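# Lower Bounds on the Acceleration of Multiplicative Algorithms for Nonnegative Matrix Factorization with One Factor Fixed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for Nonnegative Matrix Factorization (NMF) come with a constant exponent that guarantees descent, and adaptive exponents have been proposed to accelerate them. We show how little can be gained in the worst case when one factor is fixed. First, for the I-divergence and unrestricted inner dimension, the plain update is exactly optimal among deterministic first-order methods. The minimax error after $k$ gradient evaluations is $R/(k+1)$, where $R$ bounds the I-divergence of a solution from the uniform starting point. The inner dimension of the hard instances is at least exponential in $k$. Second, for each α-divergence with $0\le\alpha\le1$, we give instances of inner dimension $k+3$, with a specially chosen start, on which nonnegative exponents and multiplicative momentum gain only a factor $1+o(1)$, even when chosen in hindsight. Third, from the uniform start and with inner dimension $k^5$, such schemes still have normalized error $\Omega(1/k)$. This last bound holds for every α-divergence and every convex β-divergence, including the Euclidean distance.**

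***Index Terms*—multiplicative, nonnegative, matrix factorization, acceleration, lower bound, oracle complexity.**

## I. Introduction

Multiplicative updates have been a standard tool for Nonnegative Matrix Factorization (NMF) since the work of Lee and Seung [1]. Yang and Oja [2] derived them for objectives that are finite sums of monomials. Their rule multiplies each entry of a factor by $(\nabla^-/\nabla^+)^\eta$, where $\nabla^+-\nabla^-$ is the gradient and the constant $\eta$ guarantees descent. They also suggested an acceleration strategy: try larger exponents, and keep the constant one as a fallback.

Such strategies often help in practice [3], [4], and the local effect of the exponent was analyzed in [5]. Extrapolation [6] and accelerated Bregman methods [7] have the same purpose. One might also hope for a better guarantee. With one factor fixed, the plain update for the I-divergence has error $O(1/k)$ after $k$ steps [8], like gradient descent on a smooth convex function. For gradient descent, momentum improves the rate to $O(1/k^2)$ [9], and a schedule of step sizes alone achieves $O(k^{-1.27})$ [10].

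Two earlier results point the other way. Dragomir et al. [11] proved that the rate $1/k$ is optimal for Bregman first-order methods when both the objective and the Bregman kernel are adversarial. Aguirre and Ostrovskii [12] ruled out acceleration for convex functions that are smooth relative to the entropy.

These results do not settle the question for NMF. Firstly, their hard functions are built for the purpose, whereas NMF objectives form a small analytic family. Secondly, the I-divergence objective is in general not smooth relative to the entropy. Moreover, an oracle lower bound does not apply to exponents tuned with full knowledge of the instance.

We prove lower bounds on the NMF objectives themselves, always with one factor fixed. After a review in Section II, we show in Section III that no deterministic first-order method improves the guarantee of the plain update for the I-divergence, even by a constant factor, if the inner dimension is unrestricted. Section IV treats nonnegative exponents and momentum chosen in hindsight, on instances whose dimensions are polynomial in $k$. Table I summarizes the results, and Section V discusses their limits.

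The resisting oracle is due to Nemirovski and Yudin [13]. Chains that yield one level per step are classical [9], and nested sets of geometrically decreasing size appear in lower bounds on adaptivity [14]. To our knowledge, the column splitting in Section III and the ordering argument in Section IV are new.

TABLE I. WORST-CASE ERROR AFTER $k$ STEPS, FOR DATA OF UNIT SUM, INNER DIMENSION $r$, AND RADIUS $R$ (SECTION II)

| methods | divergence | instances | lower bound | plain update |
|---|---|---|---|---|
| deterministic first-order | I | uniform start, $r$ unrestricted | $R/(k+1)$ | $R/(k+1)$ |
| deterministic first-order | any admissible | uniform start, $r$ unrestricted, $R\le1$ | $\Omega\big(R/(k\ln k)\big)$ | $R/k$ if $0\le\alpha\le1$ |
| adaptive runs, in hindsight | $0\le\alpha\le1$ | chosen start, $r=k+3$ | $(1-o(1))R/k$ | $R/k$ |
| adaptive runs, in hindsight | any α, or $0\le\beta\le1$ | uniform start, $k^5\le r\le k^k$ | $\Omega\big(\ln r/(k\ln k)\big)$ | $(\ln r)/k$ if $0\le\alpha\le1$ |

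## II. Multiplicative Updates with One Factor Fixed

When $\mathbf H$ is fixed in $\mathbf X\approx\mathbf{WH}$, a separable objective splits over the rows of $\mathbf W$. We therefore consider one row $w\in\mathbb R_+^r$ and a positive data row $x$. We assume that $\mathbf H$ has no zero column and, after rescaling $w$, that each of its rows sums to one.

Write $|w|$ for the sum of the entries of $w$. Put $y=w\mathbf H$, so that $|y|=|w|$, and call $u_j=y_j/x_j$ the *coverage* of column $j$. The objective and the error are

$$f(w)=\sum_j x_j\varphi(u_j),\qquad e(w)=f(w)-\min f. \tag{1}$$

The function $\varphi$ is *admissible* if it is convex, nonnegative and differentiable on $(0,\infty)$, and vanishes only at $1$. We define $\varphi(0)$ as a limit.

Every α-divergence has the form (1), with

$$\varphi(u)=\frac{\alpha+(1-\alpha)u-u^{1-\alpha}}{\alpha(1-\alpha)}.$$

The limits $\alpha=1$ and $\alpha=0$ are the I-divergence and the dual I-divergence.

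Lower bounds for (1) also apply to any other separable divergence $D$, with $\varphi(u)=D(1\|u)$. To see this, let $|x|=1$ and let all $Nx_j$ be integers. Split column $j$ into $Nx_j$ equal columns, set all $N$ data entries to one, and replace $w$ by $Nw$. The gradient and its two parts are unchanged, and $f$ becomes the divergence per data entry. Our statements about β-divergences are meant in this sense.

The updates that we study belong to the family

$$\varphi'(u)=\frac{u^a-u^b}{a-b},\qquad \rho_i(w)=\left(\frac{\sum_jH_{ij}u_j^b}{\sum_jH_{ij}u_j^a}\right)^{1/(a-b)},\qquad a\ge0\ge b. \tag{2}$$

For $a=b=0$ we read $\varphi'(u)=\ln u$ and $\ln\rho_i=-\sum_jH_{ij}\ln u_j$. The α-divergence has $(a,b)=(0,-\alpha)$ if $\alpha\ge0$, and $(-\alpha,0)$ otherwise. In the convention of [2], the β-divergence with $0\le\beta\le1$ has $(a,b)=(\beta,\beta-1)$, and $\beta=1$ gives the Euclidean distance.

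In all these cases the rule of [2], including its exponent, is the *plain update*

$$w_i^{t+1}=w_i^t\,\rho_i(w^t). \tag{3}$$

The number $1/\rho_i$ lies between the smallest and the largest coverage on the support of row $i$. Multiplying $w$ by a scalar leaves all quotients $\rho_i/\rho_l$ unchanged.

Let $D_{\rm I}(v\|w)=\sum_i\big(v_i\ln(v_i/w_i)-v_i+w_i\big)$. The *radius* of an instance with start $w^0>0$ is the least value of $D_{\rm I}(w^*\|w^0)$ over the minimizers $w^*$ of $f$. For $|x|=1$, the *uniform start* is $w_i^0=1/r$.

*Proposition 1:* For an α-divergence with $0\le\alpha\le1$ and radius at most $R$, the plain update satisfies $e(w^k)\le R/k$. For $\alpha=1$ it satisfies $e(w^k)\le R/(k+1)$. For $|x|=1$, $r\ge3$ and the uniform start, one may take $R=\ln r$.

The case $\alpha=1$ goes back to Csiszár and Tusnády [8], and the case $\alpha=0$ follows from [15]. Appendix A gives a common proof for completeness.

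## III. A Lower Bound for First-Order Methods

A *deterministic first-order method* is given $r$ and $x$, but not $\mathbf H$. It chooses positive queries $w^0,\dots,w^{k-1}$, each as a function of the earlier answers, and then outputs $w^k\ge0$.

The answer to a query consists of $y=w\mathbf H$ and the vectors

$$\Big(\sum_jH_{ij}\psi(u_j)\Big)_{i=1}^r \tag{4}$$

for all scalar functions $\psi$. Thus the method learns $f$, $\nabla^+$, $\nabla^-$, and the gradient of each individual monomial. Its steps need not be multiplicative or decrease $f$. In this section the radius always refers to the uniform start, whatever the first query is.

*Theorem 2:* Fix a deterministic first-order method with $k\ge1$ queries. In each case below there is an instance with $|x|=1$ that has the stated properties.

1. For the I-divergence and any $r\ge3$, the instance has $r$ rows and
$$e(w^k)\ge\frac{\ln r}{k+1}-\ln\big((k+1)\ln r\big)-5.$$
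2. For the I-divergence and any $R,\varepsilon>0$, it has radius at most $R$ and
$$e(w^k)\ge(1-\varepsilon)\frac R{k+1}.$$
3. For any admissible $\varphi$, $k\ge2$ and $0<R\le1$, it has rational data, radius at most $R$, and
$$e(w^k)\ge\frac{c\,R}{k\ln k},$$
where $c>0$ depends only on $\varphi$.

In parts 2 and 3, $r$ is chosen as a function of the parameters and is at least exponential in $k$.

By Proposition 1, part 2 shows that the minimax error for the I-divergence equals $R/(k+1)$.

*Proof:* We reveal $\mathbf H$ one column at a time. After each query, some rows still appear to put all their weight on the last column, which holds at least half of the data. At the next query, almost all of these rows turn out to put most of their weight on a small column instead. A correction of the earlier rows keeps every previous answer exactly valid.

Put $K=k+1$. Choose $\delta,p>0$ and an integer $Q$ such that

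$$K\delta\le\tfrac12,\qquad p\le\tfrac12,\qquad 2K/Q\le\delta p,\qquad Q^K\le r. \tag{5}$$

The columns are numbered $0,\dots,K$. Their data are $x_j=\delta$ for $j<K$ and $x_K=1-K\delta$. Let

$$\kappa_t=\frac{x_t}{\sum_{j\ge t}x_j}\qquad(0\le t\le k).$$

Then $\delta\le\kappa_t\le\min(2\delta,\frac12)$.

**Step 1: Selecting the rows**

For a set $A$ of rows, write $\|v\|_A=\sum_{i\in A}|v_i|$. Appendix B proves the following fact.

*Lemma 3:* Let $V\subseteq\mathbb R^r$ be a subspace of dimension at most $K$, and let $Q\ge2K$. Every set $A$ of rows has a subset $A'$ of size $\lfloor|A|/Q\rfloor$ such that $\|v\|_{A'}\le(2K/Q)\|v\|_{A\setminus A'}$ for all $v\in V$.

Start with $A_0=\{1,\dots,r\}$. Stage $t=0,\dots,k$ begins when the method has produced $w^t$, so the output is treated like a query. Let $V_t$ be the span of $w^0,\dots,w^t$. Lemma 3 gives a partition $A_t=A_{t+1}\cup B_t$ with

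$$\|v\|_{A_{t+1}}\le\delta p\,\|v\|_{B_t}\qquad(v\in V_t). \tag{6}$$

All these sets are nonempty by (5).

**Step 2: Splitting off a column**

Let $h_i^t=1-\sum_{j\le t}H_{ij}$ be the weight of row $i$ that is unassigned after stage $t$, with $h_i^{-1}=1$. At stage $t$ define

$$H_{it}=\begin{cases}0,&i\in A_{t+1},\\ 1-p,&i\in B_t,\\ \kappa_tp+c_i,&i\in B_{t-1},\\ \kappa_th_i^{t-1},&i\in B_0\cup\dots\cup B_{t-2}.\end{cases} \tag{7}$$

For $t\ge1$ we need corrections with $|c_i|\le\delta p$ and

$$\sum_{i\in B_{t-1}}c_iv_i=\sum_{i\in A_t}(\kappa_t-H_{it})v_i\qquad(v\in V_{t-1}). \tag{8}$$

By (6) at stage $t-1$, the right side has absolute value at most $\|v\|_{A_t}\le\delta p\|v\|_{B_{t-1}}$. It is therefore a well-defined linear functional of the restriction of $v$ to $B_{t-1}$, with norm at most $\delta p$. The Hahn–Banach theorem extends it to $\ell_1(B_{t-1})$ with the same norm, which provides the $c_i$.

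Since $\delta\le\kappa_t\le\frac12$, we have $0\le\kappa_tp+c_i\le p$. Hence every entry is nonnegative, and $0\le h_i^t\le p$ outside $A_{t+1}$. After stage $k$ put $H_{iK}=h_i^k$. Each row of $\mathbf H$ now sums to one.

**Step 3: Answering the queries**

We have $h_i^{t-1}=1$ on $A_t$ and $h_i^{t-1}=p$ on $B_{t-1}$. Thus (7) and (8) give

$$\sum_iv_iH_{it}=\kappa_t\sum_iv_ih_i^{t-1}\qquad(v\in V_{t-1}).$$

At every earlier query, column $t$ therefore receives the same fraction $\kappa_t$ of the unassigned weight as it has of the remaining data. By induction over the later stages, all columns $j>t$ have the same coverage at $w^t$, namely

$$\bar u=\frac{\sum_iw_i^th_i^t}{\sum_{j>t}x_j}.$$

At that query, $y_j=x_j\bar u$ for $j>t$, and entry $i$ of (4) equals

$$\sum_{j\le t}H_{ij}\psi(u_j)+h_i^t\psi(\bar u).$$

These values are known at the end of stage $t$, and we return them. They are the exact answers for the final matrix. Run on that matrix, the deterministic method thus produces the same $w^0,\dots,w^k$.

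**Step 4: Bounding the error**

Let $T=|w^k|$. By (6) at stage $k$, the output satisfies

$$y_K\le pT+\|w^k\|_{A_K}\le2pT. \tag{9}$$

For comparison, let $\bar w$ spread weight $\delta$ over each $B_t$ and weight $x_K$ over $A_K$. Then $|\bar w|=1$. The last two cases of (7) have $H_{it}\le3\delta p$, and the sets $B_t$ carry total weight at most $\frac12$. Consequently every coverage at $\bar w$ lies in $[1-p,1+p]$.

For the I-divergence this gives $\min f\le-\ln(1-p)\le\ln2$. If $T=0$, the error is infinite. Otherwise we use $T-1\ge\ln T$, merge the first $K$ columns by the log-sum inequality, and apply (9):

$$f(w^k)\ge\sum_jx_j\ln\frac{x_j}{y_j/T}\ge(1-K\delta)\ln\frac1{2p}-\ln2.$$

For part 1, put $L=(\ln r)/K$. We may assume that the claimed bound is positive, so that $L>\ln(K^2L)+5>5$. The choices

$$\delta=\frac1{KL},\qquad p=4K^2Le^{-L},\qquad Q=\lfloor e^L\rfloor$$

satisfy (5). They give

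$$e(w^k)\ge\Big(1-\frac1L\Big)\big(L-\ln(8K^2L)\big)-2\ln2\ge L-\ln(K^2L)-5,$$

which proves part 1. The radius of this instance is at most $\ln r$ by Proposition 1.

For general $\varphi$, put $c_0=\frac14\min(\varphi(\frac12),\varphi(2))$. Fix $p\le\frac1{16}$ such that $\varphi\le c_0$ on $[1-p,1+p]$. Take $\delta=1/(2K)$, $Q=\lceil4K^2/p\rceil$ and $r=Q^K$. Then $\min f\le c_0$.

If $T>2$, Jensen's inequality gives $f(w^k)\ge\varphi(T)\ge4c_0$. If $T\le2$, then (9) gives $u_K\le\frac12$, so $f(w^k)\ge2c_0$. In both cases $e(w^k)\ge c_0$. The same use of Jensen's inequality shows that $|w^*|\le2$ for every minimizer. The radius is therefore at most $2\ln(2r)+1=O(k\ln k)$.

**Step 5: Prescribing the radius**

Suppose that Step 4 uses $r_0$ rows and gives the radius bound $R_0>R$ and the error bound $e_0$. Let $r=\lceil r_0R_0/R\rceil$ and $\mu=r_0/r$. Multiply the data by $\mu$. Add a column with datum $1-\mu$, and add $r-r_0$ rows supported on that column.

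The new block is independent of the old one, so a method for the enlarged problem induces a method for the original problem. The uniform start fits the new block exactly. By homogeneity, the enlarged instance has radius at most $\mu R_0\le R$ and error at least

$$\mu e_0\ge\frac{R}{1+1/r_0}\cdot\frac{e_0}{R_0}.$$

For the I-divergence, $e_0/R_0\to1/K$ as $r_0\to\infty$, which proves part 2. For general $\varphi$, we have $e_0/R_0=\Omega(1/(k\ln k))$, which proves part 3. ■

## IV. Adaptive Exponents Chosen in Hindsight

We now restrict the form of the steps, but give their designer full knowledge of the instance. For a divergence in the family (2), an *adaptive run* is a sequence

$$w_i^{t+1}=w_i^t\prod_{\tau=0}^t\rho_i(w^\tau)^{\theta_{t\tau}},\qquad\theta_{t\tau}\ge0. \tag{10}$$

The exponents are common to all entries. They may be arbitrarily large, and the objective may increase along the run.

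Runs with $\theta_{t\tau}=0$ for $\tau<t$ include the strategy suggested in [2] and exact line search over the exponent. The other terms allow heavy-ball and Nesterov momentum in the variables $\ln w_i$, with any nonnegative coefficients. We write $\Theta_t$ for the sum of all exponents used to produce $w^1,\dots,w^t$. The plain update has $\Theta_t=t$.

### A. The staircase

For $\ell\ge2$ and $0<q\le1/(200\ell^2)$, define the upper triangular $\ell\times\ell$ matrix $\mathbf S$ by

$$S_{ij}=jq\quad(j>i),\qquad S_{ii}=1-q\sum_{j>i}j\ge\tfrac12.$$

Its rows sum to one. Row $i+1$ arises from row $i$ by moving the weight $S_{ii}$ from column $i$ to column $i+1$. Forward substitution shows that $z\mathbf S=(1,\dots,1)$ has a solution with $0<z_i\le2$.

An instance *contains a staircase* if it has rows and columns numbered $1,\dots,\ell$ with the following properties.

- These columns, called *light*, have equal data.
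- These rows form a positive multiple of $\mathbf S$ on the light columns, and coincide with each other elsewhere.
- Every other row is nondecreasing along the light columns.

In this section $T=w_1+\dots+w_\ell$, and $w\mathbf S$ refers to these $\ell$ entries of $w$. Level $j\ge2$ is *locked* at $w$ if $w_j\le qw_{j-1}$. The next lemma says that a step of any length advances by at most one level.

*Lemma 4:* Consider an instance that contains a staircase.

1. If level $j$ is locked, then $(w\mathbf S)_j\le(j+1)qT$. If also $j<\ell$, then $\rho_j\ge\rho_{j+1}$.
2. In an adaptive run, suppose that all levels are locked at $w^{t_1}$ and that $\rho_1\ge\dots\ge\rho_\ell$ at all earlier iterates. Then every level $j\ge m+2$ is locked at $w^{t_1+m}$.

*Proof:* If level $j$ is locked, then

$$(w\mathbf S)_j\le w_j+jq\sum_{i<j}w_i\le(j+1)q\sum_{i<j}w_i.$$

For $j<\ell$ the right side is at most $(w\mathbf S)_{j+1}$, so $u_j\le u_{j+1}$. Passing from row $j$ to row $j+1$ thus moves weight to a column whose coverage is at least as large. Since $a\ge0\ge b$, this cannot increase the ratio in (2). The same holds for $a=b=0$.

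For part 2 we use induction on $m$. If $j\ge m+3$, level $j-1$ is locked at $w^{t_1},\dots,w^{t_1+m}$. Hence $\rho_{j-1}\ge\rho_j$ at every iterate so far. By (10), the next step does not increase $w_j/w_{j-1}$. ■

### B. The sharp constant for α-divergences

*Theorem 5:* Let $0\le\alpha\le1$ and $0<\varepsilon<1$. For all sufficiently large $k$, there is an α-divergence instance with $k+3$ rows and a positive start, of radius $R>0$, on which every adaptive run satisfies

$$e(w^k)\ge(1-\varepsilon)\frac Rk.$$

By Proposition 1, the best run in hindsight improves on the plain update by at most a factor $1/(1-\varepsilon)$ on this instance.

*Proof:*

**Step 1: The instance**

Put $\lambda=\varepsilon/7$. For $0\le\alpha\le1$ we have $\varphi(u)/(u\varphi'(u))\to1$ as $u\to\infty$. Fix $\Lambda\ge2$ with $\varphi(\Lambda)\ge(1-\lambda)\Lambda\varphi'(\Lambda)$.

Let $\gamma=(1-4\lambda)(\ln k)/k$, and define $s$ by

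$$e^{-\gamma}=(1-s+s\Lambda^{-\alpha})^{1/\alpha}.$$

For $\alpha=0$ the right side is $\Lambda^{-s}$. As $k\to\infty$, we have $s\to0$ and $\gamma=(1+o(1))s\varphi'(\Lambda)$.

Set $\ell=k+1$, $q=e^{-M}$ and $\xi=1/(\ell^2M)$, where $M$ is sufficiently large in terms of $k$ and $\lambda$. There is a *main* column with datum $1$, a *waste* column with datum $s/((1-s)\Lambda)$, and $\ell$ light columns with datum $\xi$. The rows are as follows.

| row | main | waste | light | start |
|---|---|---|---|---|
| good row $g$ | $1$ | $0$ | $0$ | $1/k$ |
| decoy $d$ | $1-s$ | $s$ | $0$ | $1$ |
| $i=1,\dots,\ell$ | $\lambda$ | $0$ | $(1-\lambda)S_{ij}$ | $\xi q^{i-1}$ |

An exact fit exists, with $0<w_i^*\le4\xi$, $(1-s)w_d^*=1/\Lambda$ and $0<w_g^*<1$. Thus $e=f$, and

$$R\le\ln k+O(1)+O(\ell^2\xi M)=\ln k+O(1).$$

Dividing the data and the start by $|x|$ normalizes the instance without changing $e/R$.

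**Step 2: The good row stays small**

The main column has coverage $u_0=w_g+(1-s)w_d+\lambda T$, and $\rho_g=1/u_0$. The waste column has coverage $\Lambda(1-s)w_d\le\Lambda u_0$. Hence, at every positive point,

$$\ln(\rho_g/\rho_d)\le\gamma. \tag{11}$$

By Lemma 4 with $t_1=0$, level $\ell$ is locked at $w^0,\dots,w^{k-1}$. At these points,

$$u_\ell\le\frac{(\ell+1)qT}\xi\le\frac{(\ell+1)q}{\lambda\xi}\,u_0.$$

A power mean of order $\alpha\ge0$ is at least the geometric mean. For large $M$ we therefore have

$$\ln(\rho_\ell/\rho_g)\ge(1-\lambda)\ln(u_0/u_\ell)\ge(1-2\lambda)M. \tag{12}$$

If $\Theta_k\le k/(1-3\lambda)$, then (11) gives

$$w_g^k/w_d^k\le e^{\gamma\Theta_k}/k\le k^{-\lambda}.$$

If $\Theta_k$ is larger, then (12) gives

$$\ln(w_\ell^k/w_g^k)\ge\ln(k\xi)-kM+(1-2\lambda)M\Theta_k\ge\ln(k\xi)+\lambda kM\ge0$$

for large $M$. In both cases the output satisfies

$$w_g\le k^{-\lambda}w_d+T. \tag{13}$$

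**Step 3: Bounding the error**

Suppose that $f(w^k)\le\gamma$. The following estimates are uniform over such runs as $k\to\infty$.

The main column forces $u_0=1+o(1)$. By Jensen's inequality, the light columns contribute at least $\ell\xi\,\varphi\big((1-\lambda)T/(\ell\xi)\big)$. Since $\varphi(u)\ge\varphi(2)(u-1)$ for $u\ge2$, it follows that

$$(1-\lambda)T\le2\ell\xi+\gamma/\varphi(2)=o(1).$$

Now (13) gives $w_g=o(1)$, so $(1-s)w_d=1+o(1)$. The waste column then contributes

$$(1+o(1))\,s\,\varphi(\Lambda)/\Lambda\ge(1-2\lambda)\gamma.$$

Thus every run has $f(w^k)\ge(1-2\lambda)\gamma\ge(1-6\lambda)(\ln k)/k$. For large $k$ we also have $R\le(1+\lambda)\ln k$, and the theorem follows. ■

### C. The uniform start

The start in Theorem 5 has extremely small entries. The next result removes that feature. Its instance forces a run to lock the staircase by its own steps.

*Theorem 6:* Fix an α-divergence with any real α, or a β-divergence with $0\le\beta\le1$. There are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $k^5\le r\le k^k$. On some instance with $r$ rows and rational data of unit sum, every adaptive run from the uniform start satisfies

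$$e(w^k)\ge\frac{c\,\ln r}{k\ln k}.$$

In particular, $r=k^5$ gives $e(w^k)\ge5c/k$.

*Proof:* All constants below depend only on $(a,b)$.

**Step 1: The instance**

Put $\ell=4(k+1)$ and $q=1/(200\ell^2)$. For a small constant $c_2$, fixed below, choose a rational $s$ with

$$\frac{c_2\ln r}{2k\ln k}\le s\le\frac{c_2\ln r}{k\ln k}.$$

Then $2c_2/k\le s\le c_2$. There is a main column with datum $1-s$, and there are $\ell$ light columns with datum $s/\ell$. The rows are:

- the $\ell$ rows of $\mathbf S$, supported on the light columns;
- a good row $g$, supported on the main column;
- $r-\ell-1$ identical decoys, with main entry $(1-s)/Z$ and light entries $(s/\ell)(3+j/\ell)/Z$.

Here $Z\in[1,4]$ makes a decoy row sum to one. Let $v$ be the total weight of the decoys divided by $Z$, and let $\omega=w_g/(1-s)$. The coverages are

$$u_0=v+\omega,\qquad u_j=\Big(3+\frac j\ell\Big)v+\frac\ell s(w\mathbf S)_j. \tag{14}$$

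The good row and the staircase together fit the data exactly, so $e=f$.

**Step 2: Removing the decoys locks the staircase**

Call a point *early* if $\omega\le v$ and $T\le sv/(2\ell^2)$. At the start, $v\ge\frac18$, $\omega\le2/r$ and $T=\ell/r$. The start is early for large $k$, because $16\ell^3/s=O(k^4)$.

At an early point, (14) gives

$$u_0/v\in[1,2],\qquad u_j/v\in[3,5],\qquad (u_{j+1}-u_j)/v\ge\frac1{2\ell}.$$

A decoy row has weight at most $4s$ on the light columns. Consecutive staircase rows differ by moving a weight of at least $\frac12$ from $u_j$ to $u_{j+1}$. Applying the mean value theorem to (2) on the interval $[1,5]$ gives constants $C_1,c_1>0$ such that

$$|\ln(\rho_g/\rho_d)|\le C_1s,\qquad \ln(\rho_j/\rho_{j+1})\ge c_1/\ell, \tag{15}$$

where $\rho_d$ is the common ratio of the decoys. Fix $c_2\le\frac12$ so small that $e^{C_1c_2}\le\frac32$ and $c_2\le c_1/(48C_1)$. At an early point we then also have

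$$\rho_j\le\frac1{3v}\le\rho_d\qquad(1\le j\le\ell).$$

Hence $T/v$ does not increase as long as all earlier iterates are early. The first iterate that is not early must therefore have $\omega>v$.

Suppose that this iterate is $w^{t_1}$, with $t_1\le k$. Initially $v/\omega\ge r/16$. The first inequality in (15) therefore gives

$$\Theta_{t_1}\ge\frac{\ln(r/16)}{C_1s}\ge\frac{k\ln k}{2C_1c_2}.$$

The staircase weights start equal, and $\ell\le8k$. The second inequality in (15) now gives

$$\ln\frac{w_j^{t_1}}{w_{j+1}^{t_1}}\ge\frac{c_1\Theta_{t_1}}\ell\ge3\ln k\ge\ln\frac1q$$

for large $k$. Thus all levels are locked at $w^{t_1}$. By Lemma 4, all levels $j>\ell/4$ are still locked at $w^k$.

**Step 3: Bounding the error**

If $w^k$ is early, then $u_j\ge\frac32u_0$ for every light column. Either $u_0\le0.8$, or all light coverages exceed $1.2$. Hence $f(w^k)\ge s\min(\varphi(0.8),\varphi(1.2))$.

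If $T\ge2s$ at $w^k$, the mean light coverage is at least $2$, so $f(w^k)\ge s\varphi(2)$.

In the remaining case, the levels $j>\ell/4$ are locked and $T<2s$. Lemma 4 and (14) give

$$0\le u_j-(3+j/\ell)v\le2\ell(\ell+1)q\le0.02\qquad(j>\ell/4).$$

Pair each $j\in(\ell/4,\ell/2]$ with $j+\ell/2$. If $u_j\ge0.95$, then $u_{j+\ell/2}\ge\frac87\cdot0.93>1.05$. So each of the $\ell/4$ pairs contains a column whose coverage lies outside $[0.95,1.05]$, and

$$f(w^k)\ge\frac s4\min\big(\varphi(0.95),\varphi(1.05)\big).$$

In every case $e(w^k)=\Omega(s)$. ■

## V. Discussion

The exponents of [2] were derived to guarantee descent. With one factor fixed and $0\le\alpha\le1$, they also give the asymptotically best worst-case ratio of error to radius among all adaptive runs. For the I-divergence and unrestricted inner dimension, the guarantee of the plain update cannot be improved by any deterministic first-order method. These are worst-case statements, and they are compatible with the speedups observed on typical data.

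Theorem 2 needs a very large inner dimension. It does not exclude faster rates once $k$ is large compared with $\ln r$. It also does not cover randomized methods, or methods with other access to $\mathbf H$, such as coordinate descent and Newton steps. Theorems 5 and 6 need only polynomially many rows, but they assume nonnegative exponents that are shared by all entries.

A factor $\ln k$ separates Proposition 1 from Theorem 6, and from part 3 of Theorem 2 when $0\le\alpha<1$. We have not determined the correct order in these two cases. Our proofs also do not address alternating updates of both factors or quadratic factorizations.

## Appendix A. Proof of Proposition 1

Let $w^*$ be a minimizer that attains the radius. Since $\varphi'(0+)=-\infty$, all $y_j^*$ are positive. Let $w'$ be the plain update of a positive $w$, and put

$$z_j=y_j/y_j^*,\qquad\pi_{ij}=H_{ij}(u_j^*)^{-\alpha},\qquad\mu_j=\sum_iw_i^*\pi_{ij}.$$

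If $w_i^*>0$, the $i$th partial derivative vanishes at $w^*$. Then $\sum_j\pi_{ij}=1$, and $\rho_i(w)$ is the power mean of order α of the numbers $1/z_j$ with weights $\pi_{ij}$. Thus $\ln\rho_i\ge-\sum_j\pi_{ij}\ln z_j$, and

$$D_{\rm I}(w^*\|w)-D_{\rm I}(w^*\|w')\ge\Big[|w|-|w^*|-\sum_j\mu_j\ln z_j\Big]+\big[|w^*|-|w'|\big]. \tag{16}$$

For $\alpha=1$ the first bracket equals $e(w)$. For $\alpha<1$,

$$\alpha e(w)=|w|-|w^*|-\sum_j\mu_j\frac{z_j^{1-\alpha}-1}{1-\alpha}.$$

Each fraction is at least $\ln z_j$, so the first bracket is at least $\alpha e(w)$.

For the second bracket, the identity $(1-\alpha)f(w)=|x|-|w|+\langle w,\nabla f(w)\rangle$ gives

$$(1-\alpha)f(w^*)=|x|-|w^*|. \tag{17}$$

For $0<\alpha<1$, Jensen's inequality gives

$$\sum_jx_j(u_j')^{1-\alpha}\ge\sum_iw_i\rho_i^{1-\alpha}\sum_jH_{ij}u_j^{-\alpha}=|w'|.$$

Hence $(1-\alpha)f(w')\le|x|-|w'|$, which extends to $\alpha=0$ and $\alpha=1$ by continuity. The second bracket is therefore at least $(1-\alpha)e(w')$.

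The plain update does not increase $f$ [2]. Summing (16) over $k$ steps thus gives

$$k\,e(w^k)+D_{\rm I}(w^*\|w^k)\le R.$$

For $\alpha=1$, Jensen's inequality with weights $w_i^*H_{ij}/y_j^*$ gives $-\sum_j\mu_j\ln z_j\le\sum_iw_i^*\ln(w_i^*/w_i)$. So $e(w)\le D_{\rm I}(w^*\|w)$, and $(k+1)e(w^k)\le R$.

Finally, let $|x|=1$. By (17), $m=|w^*|\le1$. From the uniform start the radius is at most $m\ln(mr)-m+1$. This expression is convex in $m\in[0,1]$, so it is at most $\max(1,\ln r)$. ■

## Appendix B. Proof of Lemma 3

Auerbach's lemma [16] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the restriction of $V$ to $A$, with the norm $\|\cdot\|_A$. Call the basis $v^1,\dots,v^d$, where $d\le K$, and put $\sigma_i=\sum_m|v_i^m|$.

Then $\sum_{i\in A}\sigma_i\le K$, and $|v_i|\le\sigma_i\|v\|_A$ for all $v\in V$ and $i\in A$. Let $A'$ consist of the $\lfloor|A|/Q\rfloor$ rows with the smallest $\sigma_i$. It follows that

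$$\|v\|_{A'}\le\frac KQ\big(\|v\|_{A'}+\|v\|_{A\setminus A'}\big).$$

Since $K/Q\le\frac12$, rearranging proves the lemma. ■
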